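# A Sharp Cooperativity Threshold for Uniqueness of the 1-Cycle in Pulsatile Endocrine Regulation with a Releasable Hormone Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive Goodwin oscillator with a releasable hormone pool and a linear three-hormone cascade is known to have a unique periodic solution with one pulse per period (a 1-cycle). This paper determines how far that result extends when elimination stays linear but the two dose–response links of the cascade are nonlinear. For Hill-type links with exponents $n_1,n_2\ge1$ and a given continuously differentiable frequency modulation function $\Phi$, uniqueness holds for all remaining model data if and only if $(n_1n_2-1)\theta\Phi'(\theta)\le\Phi(\theta)$ for all $\theta\ge0$. Under this condition, the cycle depends continuously and monotonically on the hormone production rate. Whenever it fails, a model with two locally stable 1-cycles is constructed. For twice continuously differentiable increasing links without basal secretion, uniqueness for all rates and all admissible feedback laws is equivalent to concavity of both links. Without the pool, the 1-cycle is unique for arbitrary smooth increasing links.

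## I. Introduction

Many endocrine loops are controlled by short bursts of a release hormone, whose size and timing depend on a hormone further downstream. In the male reproductive axis, bursts of gonadotropin-releasing hormone (GnRH) drive the secretion of luteinizing hormone (LH). In turn, LH drives the secretion of testosterone (Te), which inhibits the bursts.

The impulsive Goodwin oscillator (IGO) [1] describes this loop as a linear cascade under pulse-modulated feedback. Its simplest rhythm is the 1-cycle, which has one pulse per period. The 1-cycle is unique for three compartments [1] and, more generally, for up to ten [2]. Coexisting attractors have been reported for the IGO with a time delay [3].

Proskurnikov and Medvedev [4] recently added a finite releasable pool of GnRH to the three-compartment IGO. They proved that the 1-cycle remains unique, and that a lower production rate makes its pulses smaller and more frequent, as observed in aging men. Their theorem holds for all rate constants and arbitrarily steep negative feedback. Its proof evaluates functions of the cascade matrix, so it requires secretion rates proportional to the stimulating concentrations.

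Physiological models of the same axis use saturating or sigmoidal dose–response curves [5], and nonlinear blocks have been added to the IGO to fit clinical data [6]. A static nonlinearity at the output of the cascade can be absorbed into the modulation functions [7]. This is not possible for nonlinearities between compartments. In open loop, Fletcher et al. [8] showed that the shape of such a nonlinearity predicts how a fixed dose is best distributed among pulses. Their observation is the idea behind the examples below, because a slowly degrading pool delivers an almost fixed dose per unit time.

This paper makes three contributions. First, the theorem of [4] is extended to nonlinear links under an explicit condition involving the product of their Hill exponents (Theorem 1). Second, the condition is shown to be exact for every smooth frequency modulation function and every pool degradation rate: any violation permits two stable 1-cycles (Theorem 2). Third, concavity is identified as the property of the linear links that makes the theorem of [4] unconditional. Any smooth departure from concavity in the first link, however small, permits arbitrarily many stable 1-cycles for a suitable pool and feedback (Theorem 3).

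## II. Model equations

*Pool and pulses.* The pool and the feedback are those of [4]. Between the release times $t_k$, the available amount of GnRH obeys

$$\dot x_r=-a_rx_r+v,\qquad a_r,v>0. \tag{1}$$

With $y$ denoting the Te concentration, the pulses are given by

$$t_{k+1}=t_k+\Phi(y(t_k)),\qquad \lambda_k=F(x_r(t_k^-),y(t_k)). \tag{2}$$

At time $t_k$, the dose $\lambda_k$ is subtracted from $x_r$ and added to the GnRH level $x_1$. The conversion coefficient of [4] is absorbed in the unit of $x_1$.

Write $\mathbb R_+=[0,\infty)$. Throughout, $\Phi:\mathbb R_+\to(0,\infty)$ is continuous and nondecreasing, and $F\in C^1(\mathbb R_+^2)$ satisfies

$$F(0,\theta)=0,\qquad 0<F_\xi(\xi,\theta)\le1,\qquad F_\theta(\xi,\theta)\le0. \tag{3}$$

These are the hypotheses of the uniqueness theorem in [4], and such $\Phi,F$ are called *admissible*. The law $F(\xi,\theta)=\xi$ is called *complete release*.

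*Downstream dynamics.* Between pulses,

$$\begin{aligned}\dot x_1&=-a_1x_1,\\ \dot x_2&=-a_2x_2+G_1(x_1),\\ \dot x_3&=-a_3x_3+G_2(x_2),\qquad y=x_3,\end{aligned} \tag{4}$$

where $a_i>0$. Each $G_i$ is a *link*, that is, a continuous function $\mathbb R_+\to\mathbb R_+$ with a continuous, strictly positive derivative on $(0,\infty)$. Basal secretion, $G_i(0)>0$, is allowed. The model of [4] has $G_i(x)=g_ix$.

*Cooperativity.* For real $n\ge1$, a link $G$ has *order at most $n$* if $G'(x)/x^{n-1}$ is nonincreasing on $(0,\infty)$. Order at most one means concavity. The power $gx^n$ and the Hill function

$$G(x)=\frac{gx^n}{1+(x/K)^n},\qquad g,K>0, \tag{5}$$

have order at most $n$. Integrating $G'(s)\ge G'(x)(s/x)^{n-1}$ over $0<s<x$ shows that every link of order at most $n$ satisfies

$$xG'(x)\le nG(x). \tag{6}$$

## III. 1-cycles: Uniqueness and coexistence

### A. The return map and a scalar equation

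The return map takes the state $(x_r,x_1,x_2,x_3)$ just before one pulse to the state just before the next. A 1-cycle is a fixed point of this map in $\mathbb R_+^4$. Its pre-pulse output, dose and period are denoted by $y^*,\lambda^*,T^*$. When $\Phi\in C^1$, a 1-cycle is called *stable* if the Jacobian of the return map at the fixed point is Schur stable. This is a local property.

Suppose that (4) receives a dose $\lambda>0$ every $T$ time units. Solving the three equations in turn gives exactly one $T$-periodic solution. Denote its output at the pulse times by $Y(\lambda,T)$. Put also

$$\psi(T)=1-e^{-a_rT}.$$

As in [4], the pool returns to its pre-pulse level $\xi$ after time $T$, at a pre-pulse output $\theta$, if and only if

$$\xi+\frac{\lambda}{e^{a_rT}-1}=\frac v{a_r},\qquad \lambda=F(\xi,\theta). \tag{7}$$

**Proposition 1.** *For $\theta\ge0$ and $T>0$, system (7) has exactly one solution with $\xi\ge0$. Its dose $\lambda=\Lambda(\theta,T)$ is continuous in $(\theta,T,v,a_r)$ and has the following properties:*

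1. *$0<\Lambda\le v\psi(T)/a_r$;*
2. *$\Lambda/\psi(T)$ is nonincreasing in $\theta$ and in $T$;*
3. *$\Lambda$ is strictly increasing in $v$ and strictly decreasing in $a_r$.*

*The 1-cycles correspond one-to-one, through $\theta=y^*$, to the roots of*

$$\theta=\Psi(\theta),\qquad \Psi(\theta)=Y\big(\Lambda(\theta,\Phi(\theta)),\Phi(\theta)\big). \tag{8}$$

### B. Response of the cascade to periodic pulses

For nonlinear links, $Y$ has in general no closed form. The following estimate replaces the matrix computation of [4] and is the main technical step.

**Proposition 2.** *For arbitrary links, $Y$ is positive and continuously differentiable, with $Y_\lambda>0$ and $Y_T<0$. If $G_1,G_2$ have orders at most $n_1,n_2$, and $N=n_1n_2$, then*

$$\lambda Y_\lambda\le NY,\qquad \lambda Y_\lambda+N\,TY_T<0. \tag{9}$$

For concave links, the second inequality says that giving the same average dose in larger and rarer pulses lowers the pre-pulse output. The first part of the proposition already settles the model without a pool.

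**Corollary 1.** *Remove the pool and let $\lambda_k=F_0(y(t_k))$, where $F_0$ is positive, continuous and nonincreasing. Then the 1-cycle exists and is unique for arbitrary links.*

Indeed, $\theta\mapsto Y(F_0(\theta),\Phi(\theta))$ is positive, continuous and nonincreasing, so it has exactly one fixed point.

### C. The uniqueness threshold

Given $n_1,n_2\ge1$, put $N=n_1n_2$ and

$$\Omega(\theta)=\frac{\theta\,\Phi(\theta)}{\big(1-e^{-a_r\Phi(\theta)}\big)^{N}}. \tag{10}$$

The next two theorems together form the main result.

**Theorem 1.** *Let $G_1,G_2$ have orders at most $n_1,n_2$, and let $\Omega$ be nondecreasing. Then, for all $a_1,a_2,a_3,v>0$ and every admissible $F$, system (1)–(4) has exactly one 1-cycle.*

*Over the pool parameters for which $\Omega$ is nondecreasing, $y^*,\lambda^*,T^*$ are continuous. Moreover, $y^*$ and $\lambda^*$ increase strictly with $v$ and decrease strictly with $a_r$. The period $T^*$ is monotone in the same directions, strictly so if $\Phi$ is strictly increasing.*

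If $N=1$, then $\Omega$ is always nondecreasing, because $T/\psi(T)$ increases with $T$. Thus the uniqueness and monotonicity statements of [4] hold for all concave links, including Michaelis–Menten ones, with no additional hypothesis.

**Theorem 2.** *Fix $n_1,n_2\ge1$, $a_r>0$ and an admissible $\Phi\in C^1$ for which $\Omega$ is not nondecreasing. Then there exist $a_1,a_2,a_3,v>0$ and Hill links (5) with exponents $n_1,n_2$ such that the system with complete release has at least three 1-cycles, two of which are stable.*

*With the other data of this system fixed, no continuous function on $(0,\infty)$ assigns to each $v$ the output $y^*$ of a 1-cycle.*

Let $b(x)=x/(e^x-1)$. Differentiating (10) shows that, for $\Phi\in C^1$, the function $\Omega$ is nondecreasing exactly when

$$\big(N\,b(a_r\Phi(\theta))-1\big)\,\theta\Phi'(\theta)\le\Phi(\theta)\qquad\forall\theta\ge0.$$

Since $b<1$ and $b(0^+)=1$, the theorems give the following criterion.

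**Corollary 2.** *Fix $n_1,n_2\ge1$ and an admissible $\Phi\in C^1$. The 1-cycle is unique for all $a_1,a_2,a_3,a_r,v>0$, all admissible $F$ and all links of orders at most $n_1,n_2$ if and only if*

$$(n_1n_2-1)\,\theta\Phi'(\theta)\le\Phi(\theta)\qquad\forall\theta\ge0. \tag{11}$$

*The criterion is unchanged if only Hill links with exponents $n_1,n_2$ are allowed.*

**Remark 1 (Role of the pool).** A high output postpones the next pulse, and the pool uses the delay to accumulate a larger dose. A cooperative cascade can respond to this dose strongly enough to raise the output further. The pool thus turns inhibitory frequency modulation into positive feedback, which Corollary 1 excludes in its absence. In terms of the aging interpretation in [4], the 1-cycle changes gradually with production under (11). In the systems of Theorem 2, it cannot follow the whole range of production rates without a jump.

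### D. Necessity of concavity

Corollary 2 fixes the frequency modulation and varies the links. One may instead fix the links and vary the feedback.

**Theorem 3.** *Let the links be twice continuously differentiable on $(0,\infty)$. Suppose that either*

- *(a) $G_1$ is not concave, or*
- *(b) $G_2$ is not concave, and $G_1(x)/x$ has a finite positive limit as $x\to0^+$.*

*Then there exist $a_1,a_2,a_3,a_r,v>0$ with the following property. For every integer $\nu\ge1$, some bounded admissible $\Phi\in C^\infty$ produces at least $\nu$ stable 1-cycles under complete release. In case (a), the rates $a_1,a_2,a_3$ may be prescribed arbitrarily.*

**Corollary 3.** *Let $G_1,G_2\in C^2(\mathbb R_+)$ be links with $G_1(0)=0$. The 1-cycle is unique for all $a_1,a_2,a_3,a_r,v>0$ and all admissible $F,\Phi$ if and only if both links are concave.*

Sufficiency is Theorem 1 with $N=1$. For necessity, case (a) forces $G_1$ to be concave. Then $0<G_1'(0)<\infty$, and case (b) forces $G_2$ to be concave.

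## IV. Numerical example

The proof of Theorem 2 uses widely separated rate constants. This section shows that uniqueness is also lost close to the threshold for the rates used in [4]: $a_1=0.46$, $a_2=0.0114$ and $a_3=0.0115$, in $\mathrm{min}^{-1}$. Take

$$\Phi(\theta)=60+\frac{40w}{1+w},\quad w=(\theta/h)^{n_\Phi},\qquad F(\xi,\theta)=\frac{k_3\xi}{1+(\theta/h)^2},$$

with $h>0$, $n_\Phi\ge1$ and $0<k_3\le1$. For $n_\Phi=2$, these are the modulation functions of [4]. One has

$$\max_\theta\frac{\theta\Phi'}{\Phi}=\max_w\frac{40n_\Phi w}{(1+w)(60+100w)}=\frac{n_\Phi}{4+\sqrt{15}},$$

so (11) becomes

$$n_\Phi(n_1n_2-1)\le4+\sqrt{15}\approx7.87. \tag{12}$$

For instance, with $n_\Phi=2$, two Hill links of exponent two always give a unique 1-cycle.

Now let $G_1(x)=g_1x^{n_1}$ and $G_2(x)=g_2x$. The cascade is linear in $(x_1^{n_1},x_2,x_3)$, so the formula in the proof of Lemma 1 below gives

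$$Y(\lambda,T)=g_1g_2\lambda^{n_1}\widehat R(T),\qquad \widehat R(T)=\frac{1-e^{-n_1a_1T}}{(1-e^{-a_1T})^{n_1}}\sum_{i=1}^3\frac{(e^{d_iT}-1)^{-1}}{\prod_{j\ne i}(d_i-d_j)},$$

where $(d_1,d_2,d_3)=(n_1a_1,a_2,a_3)$. Direct evaluation yields $1.24<\widehat R(70)/\widehat R(85)<1.25$ for $n_1=2,3,4,6$.

Define $\theta_1,\theta_2$ by $\Phi(\theta_1)=70$ and $\Phi(\theta_2)=85$, so that $\theta_2/\theta_1=5^{1/n_\Phi}$. By (7), $\Lambda(\theta,T)\to vT$ as $a_r\to0$. In this limit, $\Psi$ is proportional to $v^{n_1}$, and

$$\frac{\Psi(\theta_1)/\theta_1}{\Psi(\theta_2)/\theta_2}<1.25\cdot5^{1/n_\Phi}\Big(\frac{14}{17}\Big)^{n_1}.$$

The right-hand side is below one for $(n_1,n_\Phi)=(6,2)$, $(4,3)$, $(3,5)$ and $(2,10)$. In each case, a suitable $v$ gives $\Psi(\theta_1)<\theta_1$ and $\Psi(\theta_2)>\theta_2$ for all small $a_r>0$.

Since $\Psi$ is positive and bounded, there are then three 1-cycles, with periods in $(60,70)$, $(70,85)$ and $(85,100)$ minutes. Their stability is not asserted. For the pair $(4,3)$, the left-hand side of (12) equals $9$, against the guaranteed bound $7.87$.

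## Conclusions

For a three-hormone cascade with linear elimination and a releasable pool, uniqueness of the 1-cycle and its monotone response to reduced production extend to all concave dose–response links. For cooperative links, they extend up to an explicit threshold that involves the Hill exponents only through their product. The threshold is exact in the worst case over the cascade parameters and the release law, and beyond it two stable rhythms can coexist. The model without a pool has no such threshold. Global attractivity of the unique cycle is not addressed here.

## V. Proofs

### A. Preliminaries

*The linear cascade.* For $x>0$, the function $b(x)=\frac x2\coth\frac x2-\frac x2$ is positive and decreasing, and

$$1-\frac x2<b(x)<1,\qquad b'''(x)=-\frac{x\cosh x+2x-3\sinh x}{8\sinh^4(x/2)}<0. \tag{13}$$

The last numerator is positive because it equals $\sum_{j\ge2}(2j-2)x^{2j+1}/(2j+1)!$.

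The following lemma is contained in [4, Lemma 1]. Its proof is recalled, with (13) supplying the convexity that [4] illustrates by a plot.

**Lemma 1.** *If $G_i(x)=g_ix$, then $\lambda Y_\lambda+TY_T<0$.*

*Proof.* By the Opitz formula [9], the impulse response of the cascade is $g_1g_2$ times the second divided difference of $a\mapsto e^{-at}$ at the nodes $a_1,a_2,a_3$. Summing over $t=T,2T,\dots$ gives $Y=g_1g_2\lambda R(T)$, where $R(T)$ is the same divided difference of $a\mapsto(e^{aT}-1)^{-1}$. Hence $\lambda Y_\lambda+TY_T=g_1g_2\lambda\,(TR)'$.

Now $(TR)'$ is the second divided difference of $a\mapsto b'(aT)$. By the mean-value theorem for divided differences, it equals $\frac12T^2b'''(\bar aT)<0$ for some $\bar a>0$. ∎

*Shape of the periodic solution.* Fix $\lambda,T>0$ and place a pulse at $t=0$. On $[0,T]$,

$$x_1(t)=ze^{-a_1t},\qquad z=\frac{\lambda}{1-e^{-a_1T}}.$$

Write $u=x_2$ and $f=G_1(x_1)/a_2$. Then

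$$\dot u=a_2(f-u),\qquad u(0)=u(T)=u_0=\frac{a_2}{e^{a_2T}-1}\int_0^Te^{a_2t}f\,dt>0. \tag{14}$$

These formulas define $u$ as a $C^1$ function of $(t,\lambda,T)$. Introduce the new time variable

$$\zeta(t)=\frac{1-e^{-a_2t}}{1-e^{-a_2T}}.$$

Since $\frac d{dt}(e^{a_2t}\dot u)=a_2e^{a_2t}\dot f<0$, *the ratio $\dot u/\dot\zeta$ is strictly decreasing.* In other words, $u$ is a strictly concave function of $\zeta$. It therefore rises from $u_0$ to a single maximum $u_{\max}$ and then falls back to $u_0$. In particular, $\dot u(T)<0$, that is, $f(T)<u_0$.

*A sensitivity formula.* Set

$$\langle\phi\rangle=\frac1{e^{a_3T}-1}\int_0^Te^{a_3t}\phi(t)\,dt.$$

Then $\langle1\rangle=1/a_3$. If $\phi(0)=\phi(T)$, integration by parts gives

$$\langle\dot\phi\rangle=-a_3\langle\phi-\phi(0)\rangle. \tag{15}$$

For any $G\in C^1(0,\infty)$, put $Y_G=\langle G(u)\rangle$. This is linear in $G$ and $C^1$ in $(\lambda,T)$, and $Y=Y_{G_2}$. For $0\le\gamma\le1$, let

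$$D_\gamma=\gamma\lambda\,\partial_\lambda+T\,\partial_T,$$

with $t$ held fixed.

**Lemma 2.** *Define*

$$m=\frac{\gamma-b(a_1T)}{a_1T},\qquad c=mf(0)+(1-m)f(T)-u_0,\qquad \Gamma=b(a_3T)+(1-m)a_3T.$$

*Then $m<1/2$, $\Gamma>1$, and*

$$D_\gamma Y_G=cT\langle G'(u)\dot\zeta\rangle-\Gamma\langle G(u)-G(u_0)\rangle. \tag{16}$$

*If $G$ is nondecreasing on $[u_0,u_{\max}]$, then also*

$$T\partial_TY_G\le-\langle G(u)-G(u_0)\rangle. \tag{17}$$

*Proof.* The bounds on $m$ and $\Gamma$ follow from (13).

Since $D_\gamma\ln z=\gamma-b(a_1T)$, one has $D_\gamma f=-mT\dot f$. By (14), the function $\phi=D_\gamma u+mT\dot u$ then solves $\dot\phi=-a_2\phi$, so it is a multiple of $\dot\zeta$. Differentiating the identity $u(0)=u(T)$ gives $(D_\gamma u)(0)=(D_\gamma u)(T)+T\dot u(T)$. Therefore

$$\phi(0)-\phi(T)=T\big(m\dot u(0)+(1-m)\dot u(T)\big)=a_2cT.$$

As $\dot\zeta(0)-\dot\zeta(T)=a_2$, it follows that

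$$D_\gamma u=T(c\dot\zeta-m\dot u).$$

Differentiating the integral that defines $Y_G$ yields

$$D_\gamma Y_G=\langle G'(u)D_\gamma u\rangle-\big(a_3T+b(a_3T)\big)\langle G(u)-G(u_0)\rangle.$$

Substituting $D_\gamma u$ and applying (15) to $G(u)$ proves (16).

For $\gamma=0$, one has $m<0$, so $c=m(f(0)-f(T))+f(T)-u_0<0$. Together with $\Gamma>1$, this gives (17). ∎

*Effect of saturation.* The next two lemmas use the classical comparison of integrals against a kernel with one sign change [10]. In each, the work lies in showing that the kernel has this property.

**Lemma 3.** *Let $G,H$ be links with $G'/H'$ nonincreasing, and let $0\le\gamma\le1$. If $D_\gamma Y_H<0$ at a point $(\lambda,T)$, then $D_\gamma Y_G<0$ at that point.*

*Proof.* If $c\le0$, the claim follows directly from (16). Assume $c>0$.

For $u_0<r<u_{\max}$, let $t_-(r)<t_+(r)$ be the two times at which $u=r$. Put

$$\sigma_\pm(r)=\frac{\dot\zeta(t_\pm)}{|\dot u(t_\pm)|},\qquad q(r)=e^{-a_3(t_+-t_-)}.$$

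As $r$ grows, both $t_\pm$ move toward the time of the maximum, so $q$ increases. Both $\sigma_\pm$ increase as well, because $\dot u/\dot\zeta$ is decreasing and vanishes at the maximum. They are integrable, since $\int(\sigma_-+\sigma_+)\,dr=1$.

In the first term of (16), substitute $r=u(t)$ on each monotone branch. In the second, write $G(u)-G(u_0)=\int_{u_0}^uG'(r)\,dr$ and exchange the integrals. This gives

$$(e^{a_3T}-1)D_\gamma Y_G=\int_{u_0}^{u_{\max}}G'(r)\kappa(r)\,dr,$$

where

$$\kappa=e^{a_3t_+}\Big[cT(q\sigma_-+\sigma_+)-\frac{\Gamma}{a_3}(1-q)\Big]$$

does not depend on $G$. The bracket increases with $r$. Hence there is $r_0\in[u_0,u_{\max}]$ such that $\kappa\le0$ to its left and $\kappa\ge0$ to its right. With $\chi=G'/H'>0$, this means $(\chi(r)-\chi(r_0))\kappa(r)\le0$. Multiplying by $H'(r)$ and integrating gives

$$D_\gamma Y_G\le\chi(r_0)\,D_\gamma Y_H<0.\qquad∎$$

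**Lemma 4.** *If $G_1$ is concave, then $D_1Y_{\mathrm{id}}<0$, where $\mathrm{id}(x)=x$.*

*Proof.* For $\gamma=1$, one has $0<m<1/2$. The quantities $m,\Gamma,\zeta$ do not depend on $G_1$. By (16), $D_1Y_{\mathrm{id}}$ is the value at $f$ of the linear functional

$$\mathcal Lf=T\langle\dot\zeta\rangle\big(mf(0)+(1-m)f(T)-u_0\big)-\Gamma\langle u-u_0\rangle,$$

where $u$ and $u_0$ are determined from $f$ by (14). This functional consists of two point evaluations and an integral, and it vanishes on constants. From

$$f(t)=f(T)+\int_0^T\mathbf 1_{[0,s)}(t)\,|\dot f(s)|\,ds$$

one therefore obtains

$$D_1Y_{\mathrm{id}}=\frac1{a_2}\int_0^T\ell(s)\,G_1'(x_1(s))\,|\dot x_1(s)|\,ds,\qquad \ell(s)=\mathcal L\mathbf 1_{[0,s)}. \tag{18}$$

To compute $\ell$, let $U_i(s)=(e^{a_is}-1)/(e^{a_iT}-1)$. For $f=\mathbf 1_{[0,s)}$, one has $u_0=U_2(s)$ and $a_3\langle f\rangle=U_3(s)$. Applying (15) to the differential equation in (14) gives

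$$(a_2-a_3)\langle u-u_0\rangle=\frac{a_2}{a_3}(U_3-U_2).$$

Thus

$$\ell(s)=T\langle\dot\zeta\rangle\big(m-U_2(s)\big)-\frac{\Gamma a_2}{a_3}\,\frac{U_3(s)-U_2(s)}{a_2-a_3},$$

where the last quotient is understood as a limit if $a_2=a_3$. In particular,

$$\ell(0^+)=T\langle\dot\zeta\rangle m>0,\qquad \ell(T^-)=T\langle\dot\zeta\rangle(m-1)<0.$$

The derivative $\ell'$ is a nonzero combination of $e^{a_2s}$ and $e^{a_3s}$, or of $e^{a_2s}$ and $se^{a_2s}$ if $a_2=a_3$. It has at most one zero. Hence $\ell$ changes sign exactly once, from positive to negative, at some $s_0$.

By concavity, $G_1'(x_1(s))$ is nondecreasing in $s$. Replacing it by the constant $g_1=G_1'(x_1(s_0))>0$ therefore cannot decrease the integral in (18). The result is $D_1Y$ for the linear cascade with gains $g_1$ and $1$, which is negative by Lemma 1. ∎

### B. Proof of Proposition 1

Put $E=e^{a_rT}$. The function $\xi\mapsto\xi+F(\xi,\theta)/(E-1)$ increases strictly from $0$ to $\infty$. So (7) has a unique solution, with $0<\lambda\le\xi$ by (3). Inserting $\lambda\le\xi$ into (7) proves statement 1.

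The implicit function theorem gives continuity and

$$\Big(1+\frac{F_\xi}{E-1}\Big)d\lambda=F_\theta\,d\theta+F_\xi\Big[\frac{\lambda a_rE}{(E-1)^2}dT+\frac{dv}{a_r}+\Big(\frac{\lambda TE}{(E-1)^2}-\frac v{a_r^2}\Big)da_r\Big].$$

The signs in $\theta$ and $v$ are immediate. By statement 1, $\lambda TE/(E-1)^2\le v\,b(a_rT)/a_r^2<v/a_r^2$, which gives the sign in $a_r$. Since $F_\xi\le1$,

$$\partial_T\ln\Lambda=\frac{a_r}{E-1}\cdot\frac{F_\xi E}{E-1+F_\xi}\le\frac{a_r}{E-1}=(\ln\psi)'(T).$$

This proves statements 2 and 3.

A 1-cycle with output $\theta$ has period $T=\Phi(\theta)$. Its pool level and dose solve (7), and its cascade state lies on the unique periodic response to that dose. Hence $\theta$ determines the cycle and solves (8). Conversely, for a root of (8), the same quantities form a fixed point of the return map. ∎

### C. Proof of Proposition 2

Clearly $Y>0$, and $Y_T<0$ by (17). The function $p=\lambda\partial_\lambda u$ is the periodic solution of

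$$\dot p=-a_2p+x_1G_1'(x_1).$$

Therefore $p>0$ and $\lambda Y_\lambda=\langle G_2'(u)p\rangle>0$. Under the order assumptions, (6) gives $p\le n_1u$ and then $\lambda Y_\lambda\le NY$.

It remains to prove $D_{1/N}Y<0$. Write $n=n_2$.

*Step 1: concave $G_1$ and the power link $H(x)=x^n$.* Freeze $u_0$ at its value at the point $(\lambda,T)$ under consideration. Split $H$ into its tangent at $u_0$ and a remainder:

$$H(x)=u_0^n+nu_0^{n-1}(x-u_0)+P(x).$$

The remainder $P$ vanishes at $u_0$ and is nondecreasing on $[u_0,\infty)$. Constants do not contribute to $\partial_TY_H$, and Lemma 4 says that $T\partial_TY_{\mathrm{id}}<-\langle p\rangle$. Applying (17) to $P$ thus gives

$$T\partial_TY_H<-nu_0^{n-1}\langle p\rangle-\langle P(u)\rangle.$$

Adding $\frac1n\lambda\partial_\lambda Y_H=\langle u^{n-1}p\rangle$ yields

$$D_{1/n}Y_H<\big\langle(u^{n-1}-nu_0^{n-1})\,p-P(u)\big\rangle.$$

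Concavity of $G_1$ gives $0\le p\le u$. At each $t$, the integrand is affine in $p$. It equals $-P(u)\le0$ at $p=0$ and $(1-n)u_0^n\le0$ at $p=u$. Hence $D_{1/n}Y_H<0$.

*Step 2: concave $G_1$ and $G_2$ of order at most $n$.* The ratio $G_2'/H'$ is nonincreasing, so Step 1 and Lemma 3 give $D_{1/n}Y<0$.

*Step 3: general $n_1$.* Along the periodic solution, $x_1^{n_1}$ decays at the rate $n_1a_1$ and jumps by

$$\tilde\lambda=z^{n_1}(1-e^{-n_1a_1T}).$$

It drives $x_2$ through the link $\tilde G_1(x)=G_1(x^{1/n_1})$. This link is concave, because $\tilde G_1'(x^{n_1})=G_1'(x)/(n_1x^{n_1-1})$ is nonincreasing. Thus $Y(\lambda,T)=\tilde Y(\tilde\lambda,T)$, where $\tilde Y$ is the response of a cascade covered by Step 2. As $b$ is positive and decreasing,

$$D_{1/N}\ln\tilde\lambda=\frac1{n_2}-n_1b(a_1T)+b(n_1a_1T)\le\frac1{n_2}.$$

The chain rule and $\tilde Y_{\tilde\lambda}>0$ now give

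$$D_{1/N}Y\le\frac1{n_2}\tilde\lambda\tilde Y_{\tilde\lambda}+T\tilde Y_T<0.\qquad∎$$

### D. Proof of Theorem 1

*Existence.* The function $\Psi$ is continuous and satisfies $0<\Psi\le Y(v/a_r,\Phi(0))$. So (8) has a root, and every root is positive.

*Uniqueness.* Suppose that $\theta_1<\theta_2$ are roots, with periods $T_1\le T_2$ and doses $\lambda_1,\lambda_2$. By Proposition 1,

$$\lambda_2/\lambda_1\le\psi(T_2)/\psi(T_1). \tag{19}$$

If $T_1=T_2$, then $\lambda_2\le\lambda_1$, whence $\theta_2\le\theta_1$, a contradiction.

Let $T_1<T_2$. By (9), $Y$ decreases strictly in $T$ along each curve $\lambda^N/T=\mathrm{const}$. For fixed $T$, the function $Y$ increases in $\lambda$, while $Y/\lambda^N$ does not. Therefore

$$\theta_2=Y(\lambda_2,T_2)<Y\big(\lambda_2(T_1/T_2)^{1/N},T_1\big)\le\theta_1\max\Big\{1,\frac{\lambda_2^NT_1}{\lambda_1^NT_2}\Big\}.$$

By (19) and (10), the right-hand side is at most $\max\{\theta_1,\ \theta_2\Omega(\theta_1)/\Omega(\theta_2)\}\le\theta_2$. This is again a contradiction.

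*Continuity and monotonicity.* The difference $\Psi(\theta)-\theta$ is positive to the left of the unique root and negative to its right. At any two fixed points on either side, these signs persist under small changes of $(v,a_r)$. This proves continuity of $y^*$, and hence of $T^*$ and $\lambda^*$.

Increasing $v$ or decreasing $a_r$ strictly increases $\Psi$ at every point, so it strictly increases $y^*$. The claim for $T^*=\Phi(y^*)$ follows.

Finally, any two 1-cycles with the same cascade and the same $\Phi$ satisfy

$$y_1^*<y_2^*\iff\lambda_1^*<\lambda_2^*, \tag{20}$$

whatever their pool parameters and without any assumption on $\Omega$. This follows from $y_i^*=Y(\lambda_i^*,\Phi(y_i^*))$, $Y_\lambda>0$ and $Y_T<0$. It proves the claim for $\lambda^*$. ∎

### E. Proof of Theorem 2

*Choice of a level.* Choose $\theta_a<\theta_b$ with $\Omega(\theta_a)>\Omega(\theta_b)$. By Sard's theorem, the $C^1$ function $\Omega$ has a regular value $\omega$ strictly between these two values. Since $\Omega(0)=0$ and $\Omega(\theta)\ge\theta\Phi(0)$, the equation $\Omega=\omega$ has finitely many roots. There are at least three, all are simple, and $\Omega'>0$ at the smallest and the largest.

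*A cascade with two fast compartments.* For $\varepsilon,M>0$, take

$$v=a_r,\qquad a_1=\frac{2M}{n_1},\qquad a_2=M,\qquad a_3=\varepsilon,$$

$$G_1(x)=Mx^{n_1},\qquad G_2(x)=\frac{\varepsilon M\omega}{S}x^{n_2},\qquad S=\int_0^\infty(e^{-s}-e^{-2s})^{n_2}ds.$$

Extend $x^{n_2}$ to an odd $C^1$ function on $\mathbb R$. With $z=x_r+x_1>0$, $y>0$ and $T=\Phi(y)$, the return map under complete release is

$$\begin{aligned}
x_r^+&=\psi(T),\qquad x_1^+=ze^{-a_1T},\\
x_2^+&=x_2e^{-MT}+z^{n_1}(e^{-MT}-e^{-2MT}),\\
y^+&=e^{-\varepsilon T}\Big[y+\frac{\varepsilon\omega}S\int_0^{MT}e^{\varepsilon s/M}\big(x_2e^{-s}+z^{n_1}(e^{-s}-e^{-2s})\big)^{n_2}ds\Big].
\end{aligned}$$

Let $M\to\infty$ with $\varepsilon$ fixed. On compact sets, the integrand and its derivatives in $(z,x_2)$ are bounded by a constant times $e^{-n_2s}$. The components $x_1^+,x_2^+$, their derivatives, and the derivative through the upper limit of integration are exponentially small. Hence the map converges in $C^1$ on compact sets.

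The limit takes its values in the plane $x_1=x_2=0$. On this plane it is

$$x_r^+=\psi(\Phi(y)),\qquad y^+=e^{-\varepsilon\Phi(y)}\big(y+\varepsilon\omega x_r^N\big). \tag{21}$$

*Fixed points of the limit.* The fixed points of (21) correspond to the roots of

$$\Omega_\varepsilon(y)=\omega,\qquad \Omega_\varepsilon(y)=\frac{y\,(e^{\varepsilon\Phi(y)}-1)}{\varepsilon\,\psi(\Phi(y))^N}.$$

As $\varepsilon\to0$, $\Omega_\varepsilon\to\Omega$ in $C^1$ on compact sets. The simple roots found above therefore persist, with the same signs of the derivative.

At such a fixed point, the Jacobian $J$ of (21) has first row $(0,O(1))$ and second row $(O(\varepsilon),1+O(\varepsilon))$. For small $\varepsilon$, its eigenvalues are real, one near $0$ and one near $1$. Moreover,

$$\det(I-J)=\frac d{dy}\Big[y-e^{-\varepsilon\Phi}\big(y+\varepsilon\omega\,\psi(\Phi)^N\big)\Big]=\varepsilon e^{-\varepsilon\Phi}\psi(\Phi)^N\,\Omega_\varepsilon'(y).$$

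Thus $1$ is not an eigenvalue at any of these points. At the smallest and the largest, the eigenvalue near $1$ is below $1$, so $J$ is Schur stable. Fix such an $\varepsilon$.

*Return to the model.* The four-dimensional limit has the same multipliers and two additional zeros. Fixed points without the multiplier $1$ persist under $C^1$-small perturbations, and so does Schur stability. For large $M$, the return map therefore has at least three fixed points, two of them stable. The equations $x_1^+=x_1$ and $x_2^+=x_2$ show that they lie in the positive orthant.

Fix such an $M$ and divide each $G_i(x)$ by $1+(x/K)^{n_i}$. For large $K$, this is a $C^1$-small change of the vector field near the three orbits. The same conclusion therefore holds for Hill links.

*No continuous branch.* Now let $v$ vary. Under complete release, every 1-cycle satisfies

$$v\psi(\Phi(0))/a_r\le\lambda^*\le v/a_r.$$

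By (20), its output is below the three outputs just constructed when $v$ is small, and above them when $v$ is large. A continuous selection $v\mapsto y^*$ would have to take all three values. But $\Psi(\theta)$ is strictly increasing in $v$, so each of these values solves (8) only for $v=a_r$. This is a contradiction. ∎

### F. Proof of Theorem 3

Denote the average over one period by a bar. If $\lambda=vT$, then $\bar x_1=v/a_1$, and $x_1\to v/a_1$ uniformly as $T\to0$. Consequently,

$$a_3Y(vT,T)\to G_2(u^\circ)\quad\text{as }T\to0,\qquad u^\circ=G_1(v/a_1)/a_2.$$

The first task is to find data for which some $T>0$ satisfies

$$a_3Y(vT,T)>G_2(u^\circ). \tag{22}$$

*Case (a).* Let $a_1,a_2,a_3$ be arbitrary, and choose $v$ with $G_1''(v/a_1)>0$. As $T\to0$, one has $x_1-\bar x_1=-v(t-T/2)+O(T^2)$. Hence

$$\bar u=\bar f=u^\circ+\frac{G_1''(v/a_1)\,v^2}{24a_2}T^2+o(T^2).$$

The values of $u$ lie in the range of $f$, so $\dot u=O(T)$ and $u-\bar u=O(T^2)$. The functional $a_3\langle\cdot\rangle$ is an average with density $(1+O(T))/T$. It follows that $a_3\langle u\rangle=\bar u+O(T^3)$ and

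$$a_3Y(vT,T)=G_2(u^\circ)+\frac{G_2'(u^\circ)\,G_1''(v/a_1)\,v^2}{24a_2}T^2+o(T^2).$$

So (22) holds for small $T$.

*Case (b).* Choose $r>0$ with $G_2''(r)>0$, and let $g=\lim_{x\to0^+}G_1(x)/x$. Fix $\tau>0$ so small that the range of

$$\hat f(s)=\frac{r\tau e^{-s}}{1-e^{-\tau}},\qquad 0\le s\le\tau,$$

lies in an interval where $G_2''>0$. Put $a_1=a_2=\delta$, $v=\delta^2r/g$ and $T=\tau/\delta$, and use the time $s=\delta t$.

As $\delta\to0$, one has $u^\circ\to r$ and $f\to\hat f$ uniformly. Thus $u$ converges uniformly to the periodic solution $\hat u$ of $d\hat u/ds=\hat f-\hat u$. This solution is nonconstant, has mean $r$, and stays in the range of $\hat f$. By Jensen's inequality, the mean of $G_2(\hat u)$ exceeds $G_2(r)$.

Hence $\overline{G_2(u)}>G_2(u^\circ)$ for a small fixed $\delta$. As $a_3\to0$, one has $a_3Y\to\overline{G_2(u)}$, so (22) holds for small $a_3$.

*Construction of the cycles.* By (22), the function $T\mapsto Y(vT,T)$ is not nonincreasing. Since $v\psi(T)/a_r\to vT$ as $a_r\to0$, the same is true of

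$$\Xi(T)=Y\big(v\psi(T)/a_r,T\big)$$

for a small fixed $a_r>0$. Therefore $\Xi'>0$ on some interval.

Choose $T_1<\dots<T_\nu$ in this interval and put $\theta_j=\Xi(T_j)$, so that $\theta_1<\dots<\theta_\nu$. Take a bounded admissible $\Phi\in C^\infty$ that equals $T_j$ near each $\theta_j$. Under complete release, $\Lambda=v\psi(T)/a_r$, so every $\theta_j$ solves (8).

Near the corresponding fixed point, both the pulse interval and the next pool level are constant. The Jacobian of the return map is thus lower triangular, with diagonal $0,e^{-a_1T_j},e^{-a_2T_j},e^{-a_3T_j}$. All $\nu$ cycles are stable. ∎
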